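# A Race Between Neurons: A Short Proof of Subspace Learning on a Population-Loss Plateau

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kumar (2026, Theorem 4.1) proved that a two-layer ReLU or leaky-ReLU network, trained by population gradient descent on an additive damped-cubic teacher, recovers the teacher subspace and improves its features before its loss moves. We give a short, self-contained proof of the whole theorem. A neuron's squared norm grows at four times its normalized correlation with the teacher, and this correlation essentially never decreases. So each neuron either falls exponentially behind or spends half the run near a teacher axis, toward which it contracts. Our four parameter conditions are implied by the original prescription. The argument also improves the later loss bound from $1-K^2/16384$ to $1-K^2/2$, where $K$ is the optimized teacher signal.

## 1 Introduction

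A network with tiny weights can turn its neurons while its output, and hence its loss, barely changes. Kumar (2026), cited below as [K], established a complete guarantee of this kind for fixed-step gradient descent on all parameters. The main obstacle is that subspace recovery is measured on the whole predictor. Finding a good neuron for each teacher direction is not enough, because the other neurons could cancel it or drown it out. How much must be known about those other neurons?

We show that one threshold on their correlation with the teacher is enough.

**Informal Theorem 4.1.** *Under the hypotheses of [K, Theorem 4.1], and under weaker ones, with high probability the loss stays near one while the predictor's gradients align with every teacher direction and a bounded refit gains more than $0.399$. The same run later reaches loss at most $1-K^2/2$.*

The proof uses no lemma of [K]. Its only inputs are textbook facts and a chi-square tail bound.

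## 2 Related work

**The original proof.** The only earlier proof we know is in [K, Appendices D, E and G–N]. We keep the following ideas from it, and prove each in the form we need:

- the closed-form correlation and its Hessian bound;
- the nearly monotone normalized correlation, and the use of a threshold on it;
- four seed neurons per axis, and the clipped-linear readout with its concavity estimate;
- second-Hermite tests of the gradient, and the spectral arguments at both checkpoints.

Section 5 lists what is replaced.

**Homogeneous dynamics near the origin.** Approximating early training by ascent on a correlation goes back to Maennel et al. (2018), and Kumar and Haupt (2024) justify it for two-homogeneous networks. Layer balance appears in Du et al. (2018). Lyu and Li (2020) prove monotonicity of a normalized margin by separating radial from tangential motion, and Lemma E.1 uses that device.

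**Orthogonal teachers.** Coordinate ratios are the standard tool for the tensor power method (Anandkumar et al., 2014). Şimşek et al. (2025) prove convergence to the nearest teacher axis for decoupled unit-norm neurons without biases. Lemma C.1 is in the same spirit.

## 3 Population training and diagnostics

Let $X\sim N(0,I_d)$ and $Z\sim N(0,1)$, and let $\varphi,\Phi$ be the density and distribution function of $Z$. Function norms are Gaussian $L^2$ norms, and $\mathrm{He}_k$ are the probabilists' Hermite polynomials. Fix $U=(u_1,\dots,u_r)$ with orthonormal columns and $0\le\alpha<1$. Put
$$J=1-\alpha,\qquad \sigma(t)=\alpha t+Jt_+,\qquad \lambda=J/\sqrt r .$$

**Teacher.** For a probability measure $\mu$ on $[1/3,1]$, set
$$g_v(t)=v^{-7/2}(t^3-3vt)e^{-(1/v-1)t^2/2},\quad g_\mu=\int g_v\,d\mu,\quad N_\mu=\|g_\mu\|_2,\quad y=\frac{1}{\sqrt r\,N_\mu}\sum_{i\le r}g_\mu(u_i\cdot X).$$
The link is odd, so $\mathbb Ey=0$ and $\|y\|_2=1$. Define
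$$I_p(\beta)=\int v^{-p/2}\varphi\big(\sqrt{\beta/v}\big)\,d\mu,\qquad \kappa(\beta)=\frac{\lambda}{2N_\mu}\sqrt{\frac\beta{1+\beta}}\,I_3(\beta).$$
The signal is $K=\max_{\beta\ge0}\kappa(\beta)$, called $K_*$ in [K]. Put $G_c=K^2/32768$.

**Network and optimization.** The predictor and loss are
$$f_n(x)=\frac1m\sum_{j=1}^mA_{j,n}\,\sigma(W_{j,n}\cdot x+B_{j,n}),\qquad L_n=\|y-f_n\|_2^2 .$$
All scalar parameters start independently from $N(0,s^2/d)$. They are updated together by gradient descent on $L$ with step $mh/2$.

**Average gradient outer product (AGOP).** Let $\mathsf G_n=\mathbb E[\nabla f_n\nabla f_n^T]$. If its $r$-th eigenvalue exceeds its $(r+1)$-th, we say it has a *gap* and write $P_n$ for its top rank-$r$ projector. The alignment scores are
$$A_{\min,n}=\lambda_{\min}(U^TP_nU),\qquad A_{\mathrm{mean},n}=\tfrac1r\operatorname{tr}(U^TP_nU).$$

**Refit.** With $\phi_{j,n}=\sigma(W_{j,n}\cdot X+B_{j,n})/\|(W_{j,n},B_{j,n})\|$, let
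$$\mathcal R(n)=\inf\Big\{\big\|y-\textstyle\sum_jv_j\phi_{j,n}\big\|_2^2:\ \|v\|_2\le32/J,\ \|v\|_1\le64/\lambda\Big\}.$$

## 4 Subspace acquisition on the plateau

**Parameter scope.** Fix $0<\delta<1/2$, $0<\epsilon_L\le1$ and $0<\epsilon_G\le1/4$. For deterministic checkpoints $N<N_c$, put
$$T=hN,\qquad \ell=\log(8m/\delta),\qquad p_r=\tfrac12\,\Phi(-1)\,\Phi(-\tfrac12)\,\mathbb P\big(\chi^2_{r-1}\le\tfrac1{49}\big),$$
where $\chi_0^2=0$. We assume:

- **(P1)** $m\ge\max\{r,\ p_r^{-1}\log(16r/\delta)\}$.
- **(P2)** $d\ge\max\{16r/\delta,\ 10^5(r+2\ell)\}$.
- **(P3)** $T\ge10^9d^2/\lambda^3+(50/K)\log(1/\epsilon_G)$.
- **(P4)** $h\le e^{-4T}$ and $0<5s^2\le\min\{e^{-8T},\ G_ce^{-4hN_c},\ \tfrac1{20}\epsilon_Le^{-4hN_c}\}$.

Appendix A checks that every parameter choice allowed by [K, Theorem 4.1] satisfies these conditions, with the same $N$ and $N_c$. The following statement therefore contains that theorem.

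**Theorem 4.1.** *Assume (P1)–(P4). With probability at least $1-3\delta/4\ge1-7\delta/8$, all of the following hold.*

1. ***Loss plateau.*** *For $0\le n\le N_c$, $|L_n-1|\le\epsilon_L/16$ and $L_n\ge1-G_c$. On this range $\max L_n/\min L_n\le1+\epsilon_L/4$.*
2. ***Subspace recovery.*** *Both $\mathsf G_0$ and $\mathsf G_N$ have a gap, and*
$$A_{\min,0}\le A_{\mathrm{mean},0}\le\tfrac14,\qquad A_{\min,N}\ge1-\epsilon_G,\qquad A_{\mathrm{mean},N}\ge1-\epsilon_G/r .$$
*In particular $A_{\min,N}-A_{\min,0}\ge\frac34-\epsilon_G\ge\frac12$.*
3. ***Refit improvement.*** *$\mathcal R(0)-\mathcal R(N)>0.399$.*
4. ***Later loss decrease.*** *Some finite $N_2>N_c$ has $L_{N_2}\le1-K^2/2\le1-2G_c$. Hence $L_n-L_{N_2}\ge G_c$ for all $n\le N_c$.*

*Moreover, $\operatorname{span}(U)$ is the smallest subspace on which $y$ depends.*

**Proof outline.** Appendices B–F contain the full proof. For one neuron, let $V$ be its squared norm and $Q$ its correlation with $y$ divided by $V$. Up to negligible errors, $Q$ is nondecreasing and $\log V$ grows at rate $4Q$.

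*1. One cone estimate.* We always have $Q\le K$. If $Q\ge0.99K$, the neuron lies in a cone around a teacher axis, where its angle to that axis contracts at rate $Q$.

*2. Seeds.* Initialization puts four neurons in each cone. Under the teacher-only gradient flow they reach $Q\approx K$ in a small fraction of the time $T$. Grönwall's inequality transfers this to gradient descent, and monotonicity of $Q$ then gives $V\ge e^{3.99KT}$ at step $N$.

*3. All other neurons.* A neuron with $Q\ge0.99K$ throughout the second half of the run ends exponentially close to an axis, with the sign that reinforces the seeds. Any other neuron has $V\le4e^{3.98KT}$. This controls the AGOP, and the seeds alone give the refit.

*4. Release.* For the whole network, $Q$ plus a multiple of $V$ is nondecreasing until the output scale reaches $0.4K$. By then the loss has dropped.

## 5 Discussion

**What is replaced.**

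- The discrete barrier induction of [K, Appendix I] becomes a short differential argument, needed only on an initial window.
- The bias-weighted signed defect and the symmetric frame of [K, Appendices J–K] are not needed. With the threshold at $0.99K$, the cone estimate for the seeds also covers every neuron that keeps pace with them.
- The rational certificate of [K, Appendix L] gives way to a Hermite bound, because we use that the learned bias maximizes $\kappa$.
- The second marking phase and the continuation argument of [K, Appendices M–N] become one monotone quantity.

**Limits.** The high threshold uses that all axes carry the same signal, as they do in the main theorem of [K]. The appendices of [K] also prove an extension to unequal signals and perturbed teachers (Theorem E.1 there), which accounts for part of their length. We make no claim about that extension, or about the separate cubic and SwiGLU theorems. Our constants remain far from practical.

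## 6 Conclusion

The plateau theorem follows from a comparison of growth rates. Only neurons that nearly maximize the normalized correlation keep pace, and those lie near the teacher axes.

## AI use

This paper was written by an AI model. Its proofs have not been formally verified.

## Appendix A. The original prescription is a special case

In this appendix, undefined symbols are those of [K, Appendix C.1], and $\bar T$ is the horizon called $T$ there.

**(P1).** The prescription has the same bound with $p_r$ replaced by
$$p_{\rm rect}=\big(\Phi(2)-\Phi(1)\big)\big(\Phi(1)-\Phi(\tfrac12)\big)^2\,\mathbb P\big(|Z|\le\vartheta/(4\sqrt{r-1})\big)^{r-1},$$
where $\vartheta\le10^{-3}$ and the last factor is $1$ if $r=1$. Comparing factors gives $p_{\rm rect}\le p_r$.

**(P2).** It requires $d\ge16r/\delta$ and $d\ge2(r+2\sqrt{r\ell}+2\ell)(2048\cdot10^4/\lambda)^{2/3}$. The latter exceeds $10^5(r+2\ell)$.

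**(P3).** It gives $T\ge T_G=(100/K)\log(2\Gamma/c_G)$, where
$$2\Gamma\ge e^{4T_0}/R^2,\qquad c_G\le\sqrt{\epsilon_G},\qquad T_0\ge16384\,Rd^2/\lambda,\qquad R\ge6\cdot10^8/\lambda .$$
Since $R^2\le e^{T_0}$, we get $T\ge300T_0/K+(50/K)\log(1/\epsilon_G)$. Now use $K\le\lambda$, from Lemma B.2.

**(P4).** It has $T\le\bar T$, $S=5me^{4\bar T}$ and $S_c\ge5me^{4hN_c}$. Its cutoffs imply $h,\nu\le1/S$ and
$$s^2\le\min\{m\nu/S,\ mG_c/S_c,\ m\epsilon_L/(20S_c)\}.$$
These give (P4).

## Appendix B. The Gaussian kernel

By rotation invariance, take $u_i=e_i$. Write a neuron as $z=(a,w,b)=(A,W,B)/s$, and put $\theta=(w,b)$ and $\tilde X=(X,1)$. Call $z$ *balanced* if $|a|<\|\theta\|$. Define
$$C(\theta)=\mathbb E[y\,\sigma(\theta\cdot\tilde X)],\qquad H=aC,\qquad V=\|z\|^2,\qquad Q=H/V,$$
and, for $w\ne0$,
$$\rho=\|w\|,\qquad\omega=w/\rho,\qquad\beta=b^2/\rho^2,\qquad\xi_i=\sqrt{1-\omega_i^2},\qquad\xi=\min_{i\le r}\xi_i .$$

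Since $|\sigma'|\le1$ and $\mathbb E\tilde X\tilde X^T=I$, for every $F\in L^2$ we have
$$\|\mathbb E[F\sigma'(\theta\cdot\tilde X)\tilde X]\|\le\|F\|_2,\qquad\|\sigma(\theta\cdot\tilde X)-\sigma(\theta'\cdot\tilde X)\|_2\le\|\theta-\theta'\|.\tag{B.1}$$
On $\theta\ne0$ the function $C$ is continuously differentiable, with $\|\nabla C\|\le1$ and $\theta\cdot\nabla C=C$. It follows that $\|\nabla H\|\le\|z\|$, $z\cdot\nabla H=2H$, $|Q|\le\frac12$ and $\|\nabla Q\|\le1/\|z\|$.

Gaussian regression and integration by parts give
$$\begin{gathered}\mathbb E[\mathrm{He}_k(X_l)\mid\omega\cdot X]=\omega_l^k\,\mathrm{He}_k(\omega\cdot X),\\ \mathbb E[\mathrm{He}_3(Z)\sigma(Z+t)]=\mathbb E[\mathrm{He}_2(Z)\sigma'(Z+t)]=-Jt\varphi(t).\end{gathered}\tag{B.2}$$
Rescaling the integration variable gives
$$\mathbb E[g_v(Z)F(Z)]=v^{-3/2}\,\mathbb E[\mathrm{He}_3(Z)F(\sqrt vZ)],\qquad\|g_v\|_2^2=\frac{6+9(1-v)^2}{(v(2-v))^{7/2}}<81.\tag{B.3}$$
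Taking $F=\mathrm{He}_3$ shows $\mathbb E[g_\mu\mathrm{He}_3]=6$. Hence $\sqrt6\le N_\mu\le9$.

Finally, put
$$k_p(D)=D^{-p/2}\varphi\big(\sqrt{\beta/D}\big),\qquad D_l=1-(1-v)\omega_l^2\in[v,1].$$
For $\beta\le1$ and $p\ge3$, **$k_p$ is decreasing on $[1/3,1]$**, because $(\log k_p)'=(\beta/D-p)/(2D)$.

**Lemma B.1 (Formula and smoothness).** *We have $C(0,b)=0$ and, for $w\ne0$,*
$$C(\theta)=-\frac{\lambda b}{N_\mu}\sum_{l\le r}\omega_l^3\int k_3(D_l)\,d\mu.\tag{B.4}$$
*If $z$ is balanced and $\theta'\ne0$, then $\|\nabla H(z)-\nabla H(z')\|\le\Lambda\|z-z'\|$ with $\Lambda=700\sqrt r$.*

*Proof.* By (B.2), $C_l(\theta):=\mathbb E[\mathrm{He}_3(X_l)\sigma(\theta\cdot\tilde X)]=-Jb\,\omega_l^3\varphi(b/\rho)$. By (B.3),
$$C(\theta)=\frac1{\sqrt r\,N_\mu}\sum_{l\le r}\int v^{-3/2}C_l(\theta^{l,v})\,d\mu,$$
where $\theta^{l,v}$ is $\theta$ with $w_l$ multiplied by $\sqrt v$. This is (B.4).

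Put $t=b/\rho$. As $\sigma''=J\delta_0$, every unit vector $e$ satisfies
$$e^T\nabla^2C_l\,e=J\rho^{-1}\varphi(t)\,\mathbb E[\mathrm{He}_3(X_l)(e\cdot\tilde X)^2\mid\omega\cdot X=-t].$$
Under this conditioning, $X_l$ and $e\cdot\tilde X$ are Gaussian with second moments at most $1+t^2$. Cauchy–Schwarz bounds the conditional expectation by $(\sqrt{15}+3)\sqrt3\,(1+t^2)^{5/2}$. Therefore
$$\|\theta\|\,\|\nabla^2C_l\|\le7\sqrt3\,\max_t(1+t^2)^3\varphi(t)<90 .$$
Since $\|\theta^{l,v}\|\ge\|\theta\|/\sqrt3$, we get $\|\theta\|\|\nabla^2C\|\le9\cdot90\sqrt{r/6}<331\sqrt r$ for $w\ne0$. This implies
$$\|\nabla C(\theta)-\nabla C(\theta')\|\le662\sqrt r\,\|\theta-\theta'\|/\|\theta\|.$$
Indeed, if $\|\theta-\theta'\|\le\|\theta\|/2$, integrate along the segment, treating segments that meet $\{w=0\}$ by continuity. Otherwise use $\|\nabla C\|\le1$. The claim follows because $\nabla H=(C,a\nabla C)$. ∎

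**Lemma B.2 (The signal).** *The function $\psi(\beta)=\beta(1+\beta)I_5/I_3$ has $\psi'\ge1$ on $[0,1]$. The maximizer $\beta_*$ of $\kappa$ is unique, lies in $(\frac14,\frac58)$, and solves $\psi=1$. Moreover*
$$\lambda/30<0.137\,\lambda/4\le K\le\lambda/2,\tag{B.5}$$
*and, for $w\neq0$,*
$$|Q|\le\frac{|C|}{2\|\theta\|}\le K\,e^{-(\min\{\beta,1\}-\beta_*)^2/8}\sum_{l\le r}|\omega_l|^3 .\tag{B.6}$$
*In particular $Q\le K$ always.*

*Proof.* The ratio $I_5/I_3$ is the mean of $1/v\in[1,3]$ under weights proportional to $k_3(v)\,d\mu$. Its derivative is minus half the variance, so it is at least $-\frac12$. Thus $\psi'\ge1+2\beta-\beta(1+\beta)/2\ge1$ on $[0,1]$. Also $\psi(\frac14)<1$, and $\psi>1$ on $[\frac58,\infty)$. The identity
$$(\log\kappa)'=\frac1{2\beta(1+\beta)}-\frac{I_5}{2I_3}=\frac{1-\psi}{2\beta(1+\beta)}\tag{B.7}$$
gives the claims about $\beta_*$. Integrating it gives $\kappa(\beta)\le Ke^{-(\beta-\beta_*)^2/8}$ on $[0,1]$.

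By (B.4),
$$\frac{|C|}{2\|\theta\|}\le\frac\lambda{2N_\mu}\sqrt{\frac\beta{1+\beta}}\sum_{l\le r}|\omega_l|^3\int k_3(D_l)\,d\mu .$$
For $\beta\le1$, (B.6) follows from $k_3(D_l)\le k_3(v)$. For $\beta>1$, the right side is at most its value at $\beta=1$, since $\sqrt\beta\,e^{-\beta/(2D)}$ decreases for $\beta\ge D$.

The upper bound in (B.5) follows from $I_3\le3^{3/2}\varphi(0)$. For the lower bound take $\beta=\frac13$. By (B.3), up to an additive constant,
$$2\log\frac{k_3(v)}{\|g_v\|_2}=\tfrac12\log v+\tfrac72\log(2-v)-\frac1{3v}-\log\big(2+3(1-v)^2\big).$$
Each term is concave on $[\frac13,1]$. The value at $\frac13$ exceeds the value at $1$ by $\frac12(\log\frac{3125}{729}-\frac43)>0$, so the minimum is at $v=1$. Hence $k_3(v)/\|g_v\|_2\ge\varphi(3^{-1/2})/\sqrt6>0.137$. The triangle inequality gives $I_3(\frac13)\ge0.137N_\mu$, and so $K\ge\kappa(\frac13)\ge0.137\lambda/4$. ∎

## Appendix C. Cones and the teacher-only flow

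Dots denote derivatives along $\dot z=\nabla H(z)$. For $i\le r$, let $\mathcal K_i$ be the set of neurons with
$$abw_i<0,\qquad\beta\le1,\qquad\sum_{l\le r,\ l\ne i}w_l^2\le w_i^2/36 .$$

**Lemma C.1 (Cone estimate).**

*(a) If $Q\ge0.99K$, then $z\in\mathcal K_i$ for the axis $i$ with $\xi_i=\xi$.*

*(b) In $\mathcal K_i$ we have $H>0$ and*
$$\tfrac1{40}\lambda|b\,\omega_i^3|\le|C|\le3\lambda|b\,\omega_i^3|\,\varphi(\sqrt\beta).\tag{C.1}$$
*There, every ratio $w_l^2/w_i^2$, $l\le d$, is nonincreasing, and for some $\tilde\psi\ge0.99\,\beta(1+\beta)$,*
$$\frac{d}{dt}\xi_i^2\le-2Q\xi_i^2,\qquad\dot\beta=\frac{2H}{\rho^2}(1-\tilde\psi).\tag{C.2}$$

*(c) If $z\in\mathcal K_i$ and $\xi_i\le\frac1{10}$, then $|\tilde\psi-\psi(\beta)|\le18\xi_i$ and $|C|\ge2(1-\xi_i)\kappa(\beta)\|\theta\|$.*

*Proof.* Write $H=\sum_{l\le r}\int H_l\,d\mu$ and $Y=\sum_{l\le r}\int H_l/D_l\,d\mu$, where
$$H_l=-\frac{\lambda ab}{N_\mu}\omega_l^3k_3(D_l)=-\frac{\lambda ab}{N_\mu}\,w_l^3\Delta_l^{-3/2}\varphi\big(b/\sqrt{\Delta_l}\big),\qquad\Delta_l=\rho^2-(1-v)w_l^2 .$$
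Assume the last two cone conditions. For $l\ne i$ we have $D_l\ge D_i$, so
$$|H_l|\le|w_l/w_i|^3|H_i|,\qquad\sum_{l\le r,\ l\ne i}|w_l/w_i|^3\le\tfrac1{216}.\tag{C.3}$$
Thus $H$ and $Y$ equal their $i$-th terms up to relative error $1/216$. In particular, $H$ has the sign of $-abw_i$.

(a) Since $\sum_{l\le r}|\omega_l|^3\le|\omega_i|$, (B.6) gives $|\omega_i|\ge0.99$, which implies the third cone condition. It also gives $\beta<1$, because $e^{-(3/8)^2/8}<0.99$. Then $H>0$ forces $abw_i<0$.

(b) Bound (C.1) follows from (C.3), $\sqrt6\le N_\mu\le9$ and $\varphi(1)\le k_3(D_i)\le3^{3/2}\varphi(\sqrt\beta)$.

Differentiating gives $\dot w_l=(c+c_l)w_l$, where $c$ comes from the dependence on $\rho^2$ and is the same for all $l\le d$. Here $c_l=0$ if $l>r$ or $w_l=0$, and otherwise
$$c_l=w_l^{-2}\int\Big[3+\Big(\frac1{D_l}-1\Big)\Big(3-\frac\beta{D_l}\Big)\Big]H_l\,d\mu .$$
The bracket lies in $[3,9]$. So for $l\ne i$, (C.3) gives
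$$c_i-c_l\ge\big(3-\tfrac96\big)\,w_i^{-2}\int H_i\,d\mu\ge H/w_i^2 .$$
Each $w_l^2/w_i^2$ therefore decays at rate at least $2H/w_i^2$, and so does their sum $\xi_i^2/(1-\xi_i^2)$. Equivalently, $\xi_i^2$ decays at rate at least $2H/\rho^2\ge2Q$.

Next, $b\dot b=H-\beta Y$, and Euler's identity gives $w\cdot\dot w=\beta Y$. This yields (C.2) with $\tilde\psi=\beta(1+\beta)Y/H$. By (C.3), $Y/H\ge215/217>0.99$.

(c) Since $v\le D_i\le v(1+2\xi_i^2)$, we have $1-5\xi_i^2\le k_p(D_i)/k_p(v)\le1$ for $p=3,5$. Also $|\omega_i|^3\ge1-\frac32\xi_i^2$. The other axes contribute relative error at most $(\xi_i/|\omega_i|)^3\le\xi_i^2/2$.

So $H$ and $Y$ equal $\lambda|ab|I_3/N_\mu$ and $\lambda|ab|I_5/N_\mu$, up to factors in $[1-\xi_i,1+\xi_i]$. Both claims follow, using $\psi\le6$. ∎

Call a neuron *regular* if $\frac12\le\rho^2\le2$ and $a^2+b^2\le\frac14$. It is then balanced, with $V\le3$. For $i\le r$ and signs $\varepsilon,\tau$, a *seed of type $(i,\varepsilon,\tau)$* is a regular neuron with
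$$\varepsilon w_i\ge\frac1{\sqrt d},\qquad\tau b\ge\frac1{2\sqrt d},\qquad\varepsilon\tau a<0,\qquad\sum_{l\le r,\ l\ne i}w_l^2\le\frac1{49d}.\tag{C.4}$$
Put $\zeta=10^{-10}\lambda^2$ and $t_1=10^5d^2/\lambda^2$.

**Lemma C.2 (Seeds under the flow).** *The flow from a seed of type $(i,\varepsilon,\tau)$ stays in $\mathcal K_i$ and keeps the signs of $w_i$ and $b$. For $t\ge t_1$ it has $Q\ge(1-\zeta/2)K$ and $V\ge4$.*

*Proof.* The flow conserves $\|\theta\|^2-a^2\in(0,3]$ and has $\|\dot z\|\le\|z\|$, so it exists for all time. Since $H$ increases from a positive value, none of $a,b,w$ vanishes.

The seed starts in the interior of $\mathcal K_i$. The ratios $w_l^2/w_i^2$ do not increase there, so the only boundary it could reach is $\beta=1$. But (C.2) gives $\dot\beta<0$ at $\beta=1$. Hence it stays in $\mathcal K_i$.

Let $\gamma=\lambda/(1000d^2)$. By (C.1) and (C.4), initially $|C|\ge4\gamma$. Because $a$ and $C$ have the same sign,
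$$\frac d{dt}|a|=|C|,\qquad\frac d{dt}|C|=|a|\|\nabla C\|^2,\qquad\frac d{dt}\frac{|C|}{\|\theta\|}=\frac{|a|}{\|\theta\|}\Big(\|\nabla C\|^2-\frac{C^2}{\|\theta\|^2}\Big)\ge0 .$$
So for $t\ge1/\gamma$ we have $|a|\ge4$, and
$$Q=\frac{|a|\|\theta\|}V\cdot\frac{|C|}{\|\theta\|}\ge\frac{16}{35}\cdot\frac{4\gamma}{\sqrt3}\ge\gamma .$$

Put $\zeta_0=\zeta/1000$ and $t_*=\gamma^{-1}\log(1/\zeta_0)$. Since $\log(1/\zeta_0)\le30/\lambda$, we have $3t_*\le t_1$.

For $t\ge2t_*$, (C.2) and $\dot V=4QV$ give $\xi_i\le\zeta_0$ and $V\ge3/\zeta_0$. From then on, by Lemma C.1(c) and $\psi'\ge1$, the excess $|\beta-\beta_*|-18\zeta_0$ decays at rate at least $2\gamma$ while it is positive. Hence $|\beta-\beta_*|\le19\zeta_0$ for $t\ge3t_*$.

By (B.7), $|(\log\kappa)'|\le3$ for $\beta\ge\frac15$, so $\kappa(\beta)\ge(1-57\zeta_0)K$. Also $2|a|\|\theta\|/V\ge1-3/V\ge1-\zeta_0$. Lemma C.1(c) now gives $Q\ge(1-59\zeta_0)K$. ∎

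## Appendix D. Gaussian initialization

**Lemma D.1.** *With probability at least $1-3\delta/4$, the following hold at step $0$: all neurons are regular, every type has a seed, $\mathcal R(0)\ge1-10^{-4}$, $\mathsf G_0$ has a gap, and $A_{\mathrm{mean},0}\le\frac14$.*

*Proof.* By Laurent and Massart (2000, Lemma 1), each of the events $\chi_k^2\ge k+2\sqrt{kx}+2x$ and $\chi_k^2\le k-2\sqrt{kx}$ has probability at most $e^{-x}$. We exclude three events.

- A given neuron is irregular with probability at most $2e^{-d/16}+e^{-d/8}\le e^{-\ell}$. Over all neurons this costs $\delta/8$.
- A given neuron has $d\|U^Tw\|^2>2(r+2\ell)$ with probability at most $e^{-\ell}$. This costs another $\delta/8$.
- Condition (C.4) has probability $p_r$. So some type is missed with probability at most $4re^{-mp_r}\le\delta/4$.

Outside these events, (P2) gives $\|U^T\omega\|^2\le4\cdot10^{-5}$ for every neuron. By (B.5) and (B.6), $|\langle y,\phi_{j,0}\rangle|\le3\cdot10^{-7}\lambda$. Expanding the square and using $\|v\|_1\le64/\lambda$ gives the bound on $\mathcal R(0)$.

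For the gap, let $q=\min\{m,d\}\ge r$ and condition on the hidden parameters. Almost surely $w_1,\dots,w_q$ are linearly independent, and their span contains the range of $\mathsf G_0$. On this span, the determinant of $\mathsf G_0$ times the discriminant of its characteristic polynomial is a polynomial in the heads. We show that it is not identically zero.

If exactly $a_1,\dots,a_k$ are nonzero, with $k\le q$, then $\mathsf G_0$ has rank $k$. Indeed, all $2^k$ activation patterns have positive probability, so the values of $\nabla f_0$ span $w_1,\dots,w_k$. Switch the heads on one at a time, each sufficiently small. By continuity, each adds a positive eigenvalue and keeps the positive eigenvalues distinct.

So almost surely $\mathsf G_0$ has $q$ distinct positive eigenvalues and rank $q$, and hence a gap. Rotation invariance gives $\mathbb EP_0=(r/d)I$. By Markov's inequality, $\mathbb P(A_{\mathrm{mean},0}>\frac14)\le4r/d\le\delta/4$. ∎

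The rest of the proof is deterministic on this event. We use freely that $m\le e^d$ and $KT\ge10^7d^2/\lambda^2$, by (P2), (P3) and (B.5).

## Appendix E. Growth rates under gradient descent

Put $\nu_n=s^2\sum_jV_{j,n}/(2m)$, so that $\|f_n\|_2\le\nu_n$. Each neuron is updated by
$$a^+=a+h\,\theta\cdot g,\qquad\theta^+=\theta+hag,\qquad g=\mathbb E[(y-f_n)\sigma'(\theta\cdot\tilde X)\tilde X].$$
By (B.1), this has the form
$$z^+=z+h(\nabla H(z)+p),\qquad\|p\|\le\nu_n\|z\|.\tag{E.1}$$
The whole network $z=(z_j)_j$ also satisfies (E.1), with $H$ and $V$ summed over neurons and again $Q=H/V$.

**Lemma E.1 (One step).** *Suppose all neurons are balanced and $\nu=\nu_n\le1$. Then they remain balanced. For each neuron, and for the whole network,*
$$-2h\nu\le V^+/V-1-4hQ\le2h\nu+4h^2,\qquad Q^+\ge Q-h\nu^2.\tag{E.2}$$

*Proof.* Expanding the squares gives
$$\|\theta^+\|^2-(a^+)^2\ge(1-h^2\|g\|^2)(\|\theta\|^2-a^2)>0,$$
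since $\|g\|\le2$. The bound on $V^+$ comes from squaring (E.1).

For the last bound, freeze the number $Q=Q(z)$ and set
$$\Psi=H-Q\|\cdot\|^2,\qquad G=\nabla\Psi(z),\qquad c=1+2hQ .$$
Then $z^+=cz+h(G+p)$. By homogeneity, $\Psi(cz)=0$ and $\nabla\Psi(cz)=cG$. No hidden vector vanishes between $cz$ and $z^+$, so Lemma B.1 gives
$$\Psi(z^+)\ge ch\,G\cdot(G+p)-\tfrac12(\Lambda+1)h^2\|G+p\|^2\ge-\tfrac12ch\|p\|^2 .$$
Here we used $2G\cdot(G+p)\ge\|G+p\|^2-\|p\|^2$ and $(\Lambda+1)h\le c$. Finally, $Q^+-Q=\Psi(z^+)/V^+$ and $V^+\ge(1-4h)V$. ∎

In particular $V^+\le(1+2h)^2V$. By induction and (P4), the lemma applies at every $n\le N_c$, and $\nu_n\le\frac32s^2e^{4hn}$. Thus
$$\nu_n\le\min\{G_c/2,\ \epsilon_L/40\}\quad(n\le N_c),\qquad\nu_n\le e^{-4T}\quad(n\le N).\tag{E.3}$$
Also (E.2) gives $|\log(V^+/V)-4hQ|\le25h(h+\nu)$. Summing over steps, for $n\le n'\le N$,
$$Q_{n'}\ge Q_n-e^{-T},\qquad\Big|\log\frac{V_{n'}}{V_n}-4h\sum_{n\le k<n'}Q_k\Big|\le e^{-T}.\tag{E.4}$$

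Let $b_*=\sqrt{\beta_*}$, and define the $4r$ unit vectors $\theta_{i\varepsilon\tau}=(\varepsilon e_i,\tau b_*)/\sqrt{1+\beta_*}$.

**Lemma E.2 (Seeds under gradient descent).** *A seed of type $(i,\varepsilon,\tau)$ has $Q_n\ge(1-\zeta)K$ for $N/2\le n\le N$, and*
$$V_N\ge e^{3.99KT},\qquad\big\|\theta_N/\|\theta_N\|-\theta_{i\varepsilon\tau}\big\|\le7\sqrt\zeta .$$

*Proof.* Let $z(t)$ be the flow from the seed and let $n_1=\lceil t_1/h\rceil$. By (P3), $n_1h\le2\cdot10^{-4}T$ and $\Lambda n_1h\le T$. Up to time $n_1h$, both the flow and the iterates have norm at most $e^T$.

By (E.1), Lemma B.1 and $h,\nu_n\le e^{-4T}$, the error $E_n=\|z_n-z(nh)\|$ obeys
$$E_{n+1}\le(1+\Lambda h)E_n+(\Lambda+1)he^{-3T}\qquad(n<n_1).$$
Hence $E_{n_1}\le2e^{-2T}$. Lemma C.2 and $\|\nabla Q\|\le1/\|z\|$ give $V_{n_1}\ge1$ and $Q_{n_1}\ge(1-\zeta/2)K-e^{-T}$.

Since $\zeta K/2\ge10^{-3}/T\ge2e^{-T}$, (E.4) gives $Q_n\ge(1-\zeta)K$ on $[n_1,N]$. It also gives
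$$\log V_N\ge4(1-\zeta)(1-2\cdot10^{-4})KT-e^{-T}\ge3.99KT .$$

By (B.6), any state with $Q\ge(1-\zeta)K$ has $\max_{l\le r}|\omega_l|\ge1-\zeta$ and $|\beta-\beta_*|\le3\sqrt\zeta$. So $\theta/\rho$ is within $\sqrt{2\zeta+36\zeta}<7\sqrt\zeta$ of some $(\pm e_l,\pm b_*)$. Both vectors have norm at least one, so normalizing them does not increase their distance.

Thus $\theta/\|\theta\|$ lies in one of $4r$ balls of radius $7\sqrt\zeta$, whose centers are more than $\frac12$ apart. By Lemma C.2, the flow at time $n_1h$ is in the ball of its own type. Neither the error $E_{n_1}$ nor a later step, which moves $\theta/\|\theta\|$ by at most $4h$, can change the ball. ∎

Call a neuron *fast* if $Q_n\ge0.99K$ for all $N/2\le n\le N$, and *slow* otherwise. Seeds are fast.

**Lemma E.3 (Every neuron).** *At step $N$,*
$$\sum_{j\ \rm slow}V_j+\sum_{j\ \rm fast}V_j\,\xi(w_j)\le\Xi:=4m\,e^{3.98KT}.$$

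*Proof.* By (E.4), a slow neuron has $Q_n\le0.99K+e^{-T}$ for all $n<N/2$. Since $Q\le K$ afterwards, (E.4) gives $V_N\le4e^{3.98KT}$.

A fast neuron has $V_N\le4e^{4KT}$. For $N/2\le n\le N$ it lies in the cone of its nearest axis $i$, by Lemma C.1(a). There $|a|\le\sqrt2\rho$, so one step moves $w$ by at most $2\sqrt2h\rho$. The term $p$ accounts for at most $\sqrt2h\nu_n\rho$ of this.

The function $w\mapsto\xi_i^2$ has gradient norm at most $1/\rho$ and Hessian norm at most $20/\rho^2$. So Taylor's theorem and (C.2) give
$$(\xi^+)^2\le(1-1.98hK)\,\xi^2+100h(h+\nu_n).$$
At step $N$, therefore,
$$\xi^2\le(1-1.98hK)^{\lfloor N/2\rfloor}+200Te^{-4T}\le e^{-KT/2}.$$
Hence $V_N\,\xi\le4e^{3.75KT}$. ∎

## Appendix F. Proof of Theorem 4.1

**Loss plateau.** We have $1-2\nu_n\le L_n\le(1+\nu_n)^2$. Part 1 follows from (E.3).

**Subspace recovery.** Lemma D.1 covers step $0$. At step $N$, rescale the predictor to $F=\sum_ja_j\sigma(\theta_j\cdot\tilde X)$. Its AGOP $\mathsf G$ is a positive multiple of $\mathsf G_N$. With $P_\perp=I-UU^T$, Lemma E.3 gives
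$$\operatorname{tr}(P_\perp\mathsf G)\le\Big(\sum_j|a_j|\,\|P_\perp w_j\|\Big)^2\le\Xi^2.\tag{F.1}$$

Fix $i\le r$. By (B.2), each neuron contributes to $\mathbb E[\mathrm{He}_2(X_i)\nabla F]$ the vector
$$-Jab\,\varphi(\sqrt\beta)\,\omega_i^2\,\omega .$$
There are three cases.

- For a slow neuron, this vector has norm at most $V$.
- For a fast neuron nearest another axis, it has norm at most $V\xi$.
- For a fast neuron in $\mathcal K_i$, it is within $V\xi$ of $J|ab\,\omega_i^3|\varphi(\sqrt\beta)\,e_i$. By (C.1), this coefficient is at least $H/3>0$.

The seeds of axis $i$ fall in the last case. Hence
$$\big\|\mathbb E[\mathrm{He}_2(X_i)\nabla F]-M_ie_i\big\|\le\Xi\qquad\text{for some}\qquad M_i\ge\tfrac14Ke^{3.99KT}\ge3\sqrt{r/\epsilon_G}\;\Xi .$$
The last inequality holds because (P3) gives $\sqrt{\epsilon_G}\,e^{0.01KT}\ge\exp(10^5d^2/\lambda^2)\ge48m\sqrt r/K$.

For a unit vector $u\in\operatorname{span}(U)$, choose $i$ with $|u\cdot e_i|\ge r^{-1/2}$. By Cauchy–Schwarz,
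$$\sqrt2\,\|u\cdot\nabla F\|_2\ge M_i/\sqrt r-\Xi\ge2\Xi/\sqrt{\epsilon_G}.$$
Thus $u^T\mathsf Gu\ge\Xi^2/\epsilon_G$. By the min-max principle and (F.1), the $r$-th eigenvalue of $\mathsf G$ is at least $\Xi^2/\epsilon_G$ and the next is at most $\Xi^2$. So there is a gap, and $P_N\preceq\epsilon_G\mathsf G/\Xi^2$. Therefore
$$\operatorname{tr}(I_r-U^TP_NU)=\operatorname{tr}(P_\perp P_N)\le\epsilon_G .$$
Since $I_r-U^TP_NU\succeq0$, both alignment bounds follow.

**Refit improvement.** Let $p=\mathbb P(|Z|\le b_*)$ and
$$c_{\varepsilon\tau}=\frac\varepsilon2\Big(\frac\tau J-\frac p{1+\alpha}\Big).$$
Then $|c_{\varepsilon\tau}|\le1/J$ and $\sum\varepsilon\tau c_{\varepsilon\tau}=2/J$. Writing $\sigma(t)=\frac{1+\alpha}2t+\frac J2|t|$ shows that
$$\chi(t):=\sum_{\varepsilon,\tau}c_{\varepsilon\tau}\,\sigma(\varepsilon t+\tau b_*)=\operatorname{clip}(t,-b_*,b_*)-pt .$$

This function is odd and orthogonal to $Z$. So its orthonormal Hermite coefficients $\chi_k$ vanish unless $k=3,5,\dots$. They satisfy $\sum k\chi_k^2=\|\chi'\|_2^2=p(1-p)\le\frac14$. By (B.2) and $\beta_*>\frac14$, we have $\chi_3^2=\beta_*e^{-\beta_*}/(3\pi)\le\beta_*/12$. Hence
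$$5\|\chi\|_2^2\le\sum k\chi_k^2+2\chi_3^2\le\tfrac14+\tfrac16\beta_*\le\tfrac7{30}(1+\beta_*).$$

Give one seed of each type the coefficient $v_{i\varepsilon\tau}=-3c_{\varepsilon\tau}/\sqrt r$, and give all other neurons zero. Then $\|v\|_2\le6/J$ and $\|v\|_1\le12/\lambda$, so both budgets hold. The ideal readout is
$$F_*=\sum v_{i\varepsilon\tau}\,\sigma(\theta_{i\varepsilon\tau}\cdot\tilde X)=-\frac3{\sqrt{r(1+\beta_*)}}\sum_{i\le r}\chi(X_i).$$
It has $\|F_*\|_2^2\le9\cdot\frac7{150}=0.42$. By (B.4), $C(\theta_{i\varepsilon\tau})=-2\varepsilon\tau K$, so $\langle y,F_*\rangle=12K/\lambda\ge0.411$ by (B.5). Thus $\|y-F_*\|_2^2\le0.598$.

By Lemma E.2 and (B.1), the actual readout is within $(12/\lambda)\cdot7\sqrt\zeta<10^{-3}$ of $F_*$. Therefore $\mathcal R(N)<0.6$. Together with $\mathcal R(0)\ge1-10^{-4}$, this proves part 3.

**Later loss decrease.** Now let $Q_n$ and $V_n$ refer to the whole network. By (E.4) and Lemma E.2,
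$$3.99KT-\log(3m)\le\log(V_N/V_0)\le4TQ_N+1,$$
so $Q_N\ge0.9K$.

Suppose that at some $n\ge N$ we have $Q_n+\nu_n\ge0.9K$ and $\nu_n<0.4K$. Then $Q_n>K/2$. Since $\nu_n$ is proportional to $V_n$, Lemma E.1 preserves balance and gives
$$\nu_{n+1}-\nu_n\ge h\nu_n(4Q_n-2\nu_n)\ge hK\nu_n\ge h\nu_n^2\ge Q_n-Q_{n+1}.$$
So $\nu_n$ grows geometrically and $Q_n+\nu_n$ does not decrease, until a first finite step $N_2$ with $\nu_{N_2}\ge0.4K$. By (E.3), $N_2>N_c$.

At that step $\nu\le0.4K(1+2h)^2\le0.41K$ and $Q\ge0.9K-\nu$. Because $\langle y,f\rangle=2\nu Q$,
$$L_{N_2}\le1-4\nu Q+\nu^2\le1-\nu(3.6K-5\nu)\le1-K^2/2 .$$

**Minimality.** Suppose $y$ depends only on the projection of $X$ onto a subspace $S$, and let $u\perp S$. Then $\sum_{i\le r}(u\cdot e_i)\,g_\mu'(X_i)=0$. The variables $g_\mu'(X_i)$ are independent and nonconstant, so $u\cdot e_i=0$ for every $i\le r$. Hence $\operatorname{span}(U)\subseteq S$. ∎
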